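\documentclass{article}
\usepackage[a4paper,hmargin=2.54cm,vmargin=3.17cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{\textbf{The Bregman Proximal Gradient Algorithm for Semialgebraic Problems: Universality, and Failure of Convergence from Dimension Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bregman Proximal Gradient (BPG) algorithm for semialgebraic problems with the smooth adaptable property. The kernel is semialgebraic, strictly convex and differentiable on all of $\R^d$. Convergence proofs based on the Kurdyka--{\L}ojasiewicz property add Euclidean hypotheses on the kernel, and we determine what happens without them. The iterates always converge when $d\le2$, and they can fail to converge for every $d\ge3$. Moreover, BPG is universal: a continuous semialgebraic map of a compact set is conjugate to a restriction of BPG if and only if it has a strict semialgebraic Lyapunov function with finitely many values at fixed points. Finally, even without constraints and with an arbitrarily small step-size, the cluster points of one BPG sequence can form a copy of the limit set of any bounded solution of any polynomial differential equation.
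\end{abstract}

\section{Introduction}
Our subject is the composite problem
\begin{align}\label{P}
\inf\{\Psi(x):=f(x)+g(x):x\in\R^d\},\tag{P}
\end{align}
where $f$ is continuously differentiable, $g$ is proper and lower semicontinuous, and neither has to be convex. Suppose that the data are semialgebraic and $\nabla f$ is Lipschitz continuous. Then bounded proximal gradient sequences with a sufficiently small constant step-size converge to critical points \cite{ABS}. The proof uses the Kurdyka--{\L}ojasiewicz (KL) property. Without such a property, gradient trajectories can spiral forever \cite{AMA}.

The smooth adaptable property \cite{BBT,LFN,BSTV} replaces Lipschitz continuity of $\nabla f$ by a comparison with a convex kernel $h$. The corresponding algorithm, BPG, is
$$x^{k+1}\in\argmin_x\Big\{g(x)+\ip{\nabla f(x^k)}{x-x^k}+\frac1\lambda D_h(x,x^k)\Big\}.$$
Bolte, Sabach, Teboulle and Vaisbourd \cite{BSTV} proved its global convergence under the KL property. Zhang, Zhang and Peng \cite{ZZP}, whose paper is our starting point, did so for an inertial version, iBPG. Both theorems assume that $\operatorname{dom}h=\R^d$, that $h$ is strongly convex, and that $\nabla h$ and $\nabla f$ are Lipschitz on bounded sets. Under these hypotheses $D_h(x,y)$ is comparable to $\|x-y\|^2$ on bounded sets, so the last stage of the analysis is Euclidean again. \emph{Does the smooth adaptable property alone give global convergence for semialgebraic data?}

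There are results on both sides. For a proximal difference-of-convex algorithm, Liu, Pong and Takeda \cite{LPT} removed a smoothness hypothesis by using a conjugate potential, but kept a Euclidean proximal term. The recent papers \cite{CS,CFS} treat entropy-type and other separable kernels, where the difficulty is the boundary of the domain. Bolte and Pauwels \cite{BP} constructed a nonconvergent Bregman gradient sequence. It accumulates on the boundary of a square, and its kernel comes from an infinite oscillating construction. To our knowledge, no published result decides the question for semialgebraic kernels with full domain, which have neither a boundary nor infinite oscillations.

We show that the answer is yes exactly when $d\le2$. Behind the failure is a general fact. Bregman distances, restricted to curved subsets, include all polynomial costs that vanish on the diagonal and are positive elsewhere. This lets BPG reproduce an essentially arbitrary semialgebraic descent method, step by step. Two earlier works are close in spirit. B\'arta, Chill and Fa\v sangov\'a \cite{BCF} wrote differential equations with strict Lyapunov functions as gradient systems, for a Riemannian metric defined away from the equilibria. Here time is discrete, and the geometry must come from one convex function that is differentiable everywhere. L\'eger and Aubin-Frankowski \cite{LA} generalized Bregman gradient descent to arbitrary costs. Proposition~\ref{prop:real} goes in the opposite direction.

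\textbf{Outline and Contributions.} Section 2 fixes definitions. Section 3 describes BPG and constructs kernels with a prescribed Bregman distance. Section 4 begins with a descent lemma, and Section 4.1 shows that BPG sequences always have finite length in the Hessian geometry. Section 4.2 characterizes the dynamics of BPG (Theorem~\ref{thm:univ}) and realizes limit sets of flows as cluster sets (Theorem~\ref{thm:flow}). Section 4.3 gives the sharp dimension for global convergence (Theorem~\ref{thm:dim}). All proofs are in the Appendix.

\section{Preliminaries}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $h^*$ for the convex conjugate. A function $\Psi$ is supercoercive if $\Psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. A point $x$ is critical if $0$ belongs to the limiting subdifferential $\partial\Psi(x)$. The letter $C$ denotes constants that may change from line to line.

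A set is semialgebraic if it is a finite union of sets described by finitely many real polynomial equations and inequalities. A map is semialgebraic if its graph is. Proper lower semicontinuous semialgebraic functions have the KL property \cite{ABS}. Throughout, $K$ is a nonempty compact semialgebraic set. We use the following standard facts \cite{BCR}.
\begin{description}
\item[(S1)] Infima, suprema, derivatives and compositions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic subset of $\R$ is a finite union of points and intervals.
\item[(S2)] A semialgebraic map on an open set is analytic outside a closed semialgebraic set of lower dimension. A bounded semialgebraic curve $\Gamma(t)$, $0<t<t_0$, satisfies $\|\Gamma'(t)\|=O(t^{-\gamma})$ as $t\to0$ for some $\gamma<1$. A continuous semialgebraic function on $\R^d$ grows at most polynomially.
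\item[(S3)] ({\L}ojasiewicz inequality.) If $a,b:K\to\R$ are continuous and semialgebraic and $a^{-1}(0)\subset b^{-1}(0)$, then $\varepsilon|b|^N\le|a|$ for some $\varepsilon>0$ and some even $N\ge2$.
\end{description}

\subsection{Smooth Adaptable Functions}
\begin{definition}
In this paper a \emph{kernel} is a semialgebraic, strictly convex, supercoercive $C^1$ function $h:\R^d\to\R$. Its Bregman distance is $D_h(x,y):=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$.
\end{definition}
If $h$ is a kernel, so is $h^*$, and $\nabla h$ is a homeomorphism of $\R^d$ with inverse $\nabla h^*$.

\begin{definition}[\cite{BSTV}]
The pair $(f,h)$ is $L$-smooth adaptable ($L$-smad) if $Lh-f$ and $Lh+f$ are both convex.
\end{definition}

\section{Bregman Proximal Gradient Algorithm}
Our standing hypotheses are the following.
\begin{assumption}\label{A}
\begin{enumerate}[(i)]
\item $h$ is a kernel on $\R^d$.
\item $f:\R^d\to\R$ is semialgebraic and $C^1$, the pair $(f,h)$ is $L$-smad, and $0<\lambda<1/L$.
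\item $g:\R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and semialgebraic.
\item $\Psi=f+g$ is supercoercive.
\end{enumerate}
\end{assumption}
Put $\phi:=h/\lambda-f$. Then $\phi$ is a kernel and $D_\phi\ge(1/\lambda-L)D_h$. The BPG mapping and its envelope (see \cite{ATP}) can be written as
$$T_\lambda(x):=\argmin_z\{\Psi(z)+D_\phi(z,x)\},\qquad e(x):=\min_z\{\Psi(z)+D_\phi(z,x)\}.$$
By (iii) and (iv), $T_\lambda(x)$ is nonempty and compact. When $g=0$, the step $x^+\in T_\lambda(x)$ is given by $\nabla h(x^+)=\nabla h(x)-\lambda\nabla f(x)$, which makes sense for every $\lambda>0$.

\begin{algorithm}[htb]
\caption{Bregman Proximal Gradient -- BPG}
\begin{algorithmic}
\STATE \textbf{Data:} $f,g,h$ and a step-size $\lambda$.
\STATE \textbf{Initialization:} any $x^0\in\R^d$.
\STATE For $k=0,1,2,\dots$, choose $x^{k+1}\in T_\lambda(x^k)$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
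BPG with data $(f,g,h,\lambda)$ \emph{simulates} a map $S:K\to K$ if there is a continuous injective semialgebraic map $\iota:K\to\R^d$ with $T_\lambda(\iota(u))=\{\iota(Su)\}$ for all $u\in K$.
\end{definition}

We build simulations by interpolation. A \emph{jet} on $K$ is a triple of continuous semialgebraic maps $X,Y:K\to\R^d$ and $A:K\to\R$. Its \emph{gap} is
$$c(v,u):=A(v)-A(u)-\ip{Y(u)}{X(v)-X(u)}.$$
The jet is \emph{strict} if $c(v,u)>0$ for $v\ne u$. In that case $X$ and $Y$ are injective, because $c(v,u)+c(u,v)=\ip{Y(v)-Y(u)}{X(v)-X(u)}$. A convex function $h$ \emph{interpolates} the jet if $h(X(u))=A(u)$ and $Y(u)\in\partial h(X(u))$ for all $u$.

\begin{proposition}\label{prop:ext}
\begin{enumerate}[(i)]
\item Suppose that $c\ge0$, and that $c(v,u)=0$ implies $Y(v)=Y(u)$. Then a semialgebraic convex $C^1$ function on $\R^d$ interpolates the jet.
\item Every strict jet is interpolated by a kernel.
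\item Let $(X,Y_\pm,A_\pm)$ be strict jets with $A_-\le A_+$, and with $Y_-=Y_+$ wherever $A_-=A_+$. Then they are interpolated by kernels $h_-\le h_+$.
\end{enumerate}
\end{proposition}
Part (i) is a semialgebraic form of the extension theorem of Azagra and Mudarra \cite{AM}. Part (ii) uses the proximal average \cite{BGLW}. Interpolation on finite sets was applied to Bregman methods in \cite{DTAB}.

Call $c:K\times K\to\R$ a \emph{cost of rank $d$} if it vanishes on the diagonal, is positive elsewhere, and can be written as
\begin{equation}\label{eq:rank}
c(v,u)=A(v)+B(u)-\ip{X(v)}{Y(u)}
\end{equation}
with $A,B:K\to\R$ and $X,Y:K\to\R^d$ continuous and semialgebraic. Such a $c$ is the gap of the strict jet $(X,Y,A)$. Hence $c(v,u)=D_h(X(v),X(u))$ for some kernel $h$ on $\R^d$.

\begin{proposition}\label{prop:real}
Let $c$ be a cost of rank $d$, and let $F:K\to\R$ be continuous and semialgebraic. Suppose that $F+c(\cdot,u)$ has a unique minimizer $Su$ for each $u\in K$. Then BPG on $\R^d$ with $\lambda=1$ simulates $S$ in each of the following ways.
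\begin{enumerate}[(i)]
\item Assumption~\ref{A} holds, $\iota=X$, $f=0$, and $g$ equals $F\circ X^{-1}$ on $X(K)$ and $+\infty$ elsewhere.
\item $g=0$, $h$ is a kernel, and $f$ is a supercoercive semialgebraic $C^1$ function with $h-f$ convex.
\end{enumerate}
\end{proposition}

\section{Convergence Analysis of BPG}
We begin with a descent lemma. Its second part compares two unrelated steps. It replaces the relative error condition of \cite{ABS}, which is where \cite{BSTV,ZZP} need Lipschitz gradients.

\begin{lemma}\label{lem:desc}
Let Assumption~\ref{A} hold, and let $x^+\in T_\lambda(x)$ and $z^+\in T_\lambda(z)$. Then
\begin{enumerate}[(i)]
\item $e(x^+)\le\Psi(x^+)=e(x)-D_\phi(x^+,x)$;
\item $e(x)-e(z)\le D_\phi(z^+,x)-D_\phi(z^+,z)\le D_\phi(x^+,x)+\ip{x^+-z^+}{\nabla\phi(x)-\nabla\phi(z)}$;
\item $e$ takes finitely many values on $\{x:x\in T_\lambda(x)\}$.
\end{enumerate}
\end{lemma}

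\subsection{Stationary Convergence}
For a BPG sequence, let $\Omega$ be its set of cluster points. Let $x(t)$, $t\ge0$, be the polygonal path with $x(k)=x^k$, and put $y(t):=\nabla\phi(x(t))$.

\begin{lemma}\label{lem:length}
Under Assumption~\ref{A}, every BPG sequence has the following properties.
\begin{enumerate}[(i)]
\item It is bounded, $\|x^{k+1}-x^k\|\to0$, and $\Omega$ is a compact connected set of critical points of $\Psi$.
\item $\sum_kD_\phi(x^{k+1},x^k)^p<\infty$ for some $p\in(0,1/2)$.
\item The Hessian length $\int_0^\infty\ip{\dot x(t)}{\dot y(t)}^{1/2}dt$ is finite.
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:deg}
Suppose that, near a cluster point, $h$ is strongly convex or $\nabla h$ is Lipschitz. Then $C\sqrt{D_\phi(x^{k+1},x^k)}$ bounds the increments of $x^k$ or of $\nabla h(x^k)$ near that point, and (ii) forces convergence. So the kernels of the nonconvergent examples below lack both properties at every cluster point.
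\end{remark}

\subsection{Universality}
Lemma~\ref{lem:desc} provides a Lyapunov function with finitely many values at fixed points. Our first theorem says that nothing else restricts the dynamics of BPG.

\begin{theorem}\label{thm:univ}
Let $K\subset\R^n$, and let $S:K\to K$ be continuous and semialgebraic. The following are equivalent.
\begin{enumerate}[(i)]
\item There is a continuous semialgebraic $V:K\to\R$ that satisfies $V(Su)<V(u)$ whenever $Su\ne u$, and that takes finitely many values on the fixed points of $S$.
\item $S$ is simulated by BPG with data satisfying Assumption~\ref{A}.
\item $S$ is simulated by the unconstrained iteration $\nabla h(x^+)=\nabla h(x)-\nabla f(x)$, where $h$ is a kernel and $f$ is a supercoercive semialgebraic $C^1$ function with $h-f$ convex.
\end{enumerate}
In (ii) and (iii) one can take $d=n(n+5)/2+3$.
\end{theorem}

For example, inertia can be absorbed into the kernel. With constant parameters, the iBPG step of \cite{ZZP} is the map $(x,x^-)\mapsto(x^+,x)$, where $x^+$ minimizes $\lambda g(z)+\ip{z}{\lambda\nabla f(x)-\beta(x-x^-)}+D_h(z,x)$.

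\begin{corollary}\label{cor:inertia}
Let Assumption~\ref{A} hold. Let $h$ be $\sigma$-strongly convex, $g$ finite and convex, and $0\le\beta<\frac\sigma2(1-\lambda L)$. Put $H(x,x^-):=\Psi(x)+\frac12(1/\lambda-L)D_h(x,x^-)$. On any nonempty sublevel set of $H$, the iBPG step is simulated by BPG without inertia, applied to other data in a higher dimension.
\end{corollary}

Part (iii) of Theorem~\ref{thm:univ} uses only the upper half of the smooth adaptable property, and the limiting step-size. The next theorem has neither limitation.

\begin{theorem}\label{thm:flow}
Let $\xi$ be a locally Lipschitz semialgebraic vector field on $\R^n$. Let $\omega$ be the set of limit points, as $t\to\infty$, of a bounded forward solution of $\dot z=\xi(z)$. For any $L>0$ and $0<\lambda<1/L$, there are data satisfying Assumption~\ref{A} with $g=0$, and a starting point, such that the cluster set $\Omega$ of BPG is homeomorphic to $\omega$. Every point of $\Omega$ is a global minimizer of $f$.
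\end{theorem}

Thus Bregman gradient descent on a coercive semialgebraic function can accumulate on a circle, on a torus of any dimension, or on a copy of the limit set of any solution of the Lorenz equations.

\subsection{Global Convergence}
The preceding constructions raise the dimension. Our last theorem finds the exact dimension at which convergence fails.

\begin{theorem}\label{thm:dim}
\begin{enumerate}[(i)]
\item If $d\le2$ and Assumption~\ref{A} holds, every BPG sequence converges to a critical point of $\Psi$.
\item For every $d\ge3$ there are data satisfying Assumption~\ref{A}, and a nonempty open set of starting points, from which every BPG sequence has a simple closed curve as its cluster set.
\end{enumerate}
\end{theorem}

\begin{remark}
The example in (ii) has $f=0$ and nonconvex $g$. Through Proposition~\ref{prop:real}(ii), it also gives a nonconvergent sequence in $\R^3$ with $g=0$, $\lambda=1$ and $h-f$ convex. We do not know the smallest dimension of a counterexample that has $g=0$ and satisfies all of Assumption~\ref{A}. In Theorem~\ref{thm:flow}, the data depend on $\lambda$ and the starting point is specially chosen.
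\end{remark}

\section*{Appendix}
\subsection*{A\quad Proof of Proposition \ref{prop:ext} and Proposition \ref{prop:real}}
\textbf{Proof of Proposition \ref{prop:ext}.} All functions defined below are semialgebraic by (S1).

(i) By (S3), $\varepsilon\|Y(v)-Y(u)\|^N\le c(v,u)$ on $K\times K$. Define
$$m(y):=\max_{v\in K}\big\{\ip y{X(v)}-A(v)+\varepsilon\|y-Y(v)\|^N\big\}.$$
This function is finite and supercoercive. It is strictly convex, being an attained maximum of strictly convex functions. At $y=Y(u)$ the expression in braces equals
$$\ip{Y(u)}{X(u)}-A(u)-c(v,u)+\varepsilon\|Y(u)-Y(v)\|^N,$$
which is largest at $v=u$. Hence $m(Y(u))=\ip{Y(u)}{X(u)}-A(u)$ and $X(u)\in\partial m(Y(u))$. So $h_1:=m^*$ is finite, supercoercive and $C^1$, and it interpolates the jet.

(ii) We may also assume that $\varepsilon\|X(v)-X(u)\|^N\le c(v,u)$. Put $\ell_u(z):=A(u)+\ip{Y(u)}{z-X(u)}$. The function
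$$h_0(z):=\max_{u\in K}\big\{\ell_u(z)+\varepsilon\|z-X(u)\|^N\big\}$$
is finite, supercoercive and strictly convex, and it interpolates the jet. Define
$$h(z):=\min_w\big\{\tfrac12h_0(z+w)+\tfrac12h_1(z-w)+\tfrac12\|w\|^2\big\}.$$
The minimum is attained and the expression in braces is strictly convex in $(z,w)$, so $h$ is strictly convex. Freezing $z+w$ at its optimal value gives a $C^1$ majorant of $h$ that touches it at any prescribed point. Hence the convex function $h$ is differentiable, and so $C^1$.

Every common convex minorant of $h_0$ and $h_1$ is a minorant of $h$. Taking minorants $R\|\cdot\|-C_R$ shows that $h$ is supercoercive. Taking $\ell_u$ gives $h\ge\ell_u$, while $w=0$ gives $h(X(u))\le A(u)$. Thus $h$ interpolates the jet.

(iii) Run the construction for both jets with common $\varepsilon,N$. By (S3) we may require in addition that
$$\varepsilon\|Y_-(u)-Y_+(v)\|^N\le A_+(v)-A_-(v)+c_-(v,u).$$
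Indeed, the right side vanishes only if $v=u$ and $A_+(u)=A_-(u)$. This inequality says that $m_+\le m_-$ on $Y_-(K)$. Also $h_{0,-}\le h_{0,+}$ on $X(K)$. So we can replace $m_-$ by $\max(m_-,m_+)$, and $h_{0,+}$ by $\max(h_{0,-},h_{0,+})$, and keep every property used above. Then $h_{0,-}\le h_{0,+}$ and $h_{1,-}\le h_{1,+}$ everywhere, which gives $h_-\le h_+$.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:real}.} By uniqueness and compactness $S$ is continuous, and it is semialgebraic by (S1). Let $h$ be a kernel interpolating $(X,Y,A)$.

(i) We have $g(X(v))+D_h(X(v),X(u))=F(v)+c(v,u)$, so $T_1(X(u))=\{X(Su)\}$. The function $g$ is continuous on its compact domain, and $(0,h)$ is $L$-smad for every $L>0$.

(ii) Consider the jet $(Y,X\circ S,\hat A)$, where $\hat A(u):=\ip{Y(u)}{X(Su)}-A(Su)-F(Su)$. By \eqref{eq:rank}, its gap at $(v,u)$ is
$$[F(Su)+c(Su,v)]-[F(Sv)+c(Sv,v)].$$
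This is nonnegative and vanishes only if $Su=Sv$. Proposition~\ref{prop:ext}(i) gives a semialgebraic convex $C^1$ function $G$ with $\nabla G(Y(u))=X(Su)$. Let
\begin{equation}\label{eq:growth}
\Theta(z):=\max(\|z\|^2-R^2,0)^N,
\end{equation}
with $R$ so large that $\Theta$ vanishes near $Y(K)$. Use the kernel $\hat h:=h^*+\Theta$ and the objective $f:=\hat h-G$, which is supercoercive for large $N$ by (S2). Then $\hat h-f=G$ is convex, and
$$\nabla\hat h(Y(u))-\nabla f(Y(u))=X(Su)=\nabla\hat h(Y(Su)).$$
So $\iota=Y$ gives the simulation.\qed

\subsection*{B\quad Proof of Lemma \ref{lem:desc} and Lemma \ref{lem:length}}
\textbf{Proof of Lemma \ref{lem:desc}.} Part (i) follows from $e\le\Psi$. The first inequality in (ii) comes from testing the minimum that defines $e(x)$ at $z^+$. The second follows from the identity
$$D_\phi(z^+,x)-D_\phi(z^+,z)=D_\phi(x^+,x)-D_\phi(x^+,z)+\ip{x^+-z^+}{\nabla\phi(x)-\nabla\phi(z)}.$$
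If (iii) failed, (S1) and (S2) would give a $C^1$ curve $z(t)$ on an interval with $z(t)\in T_\lambda(z(t))$ and $e(z(t))=t$. By (ii), as $s\uparrow t$,
$$t-s\le\|z(t)-z(s)\|\,\|\nabla\phi(z(t))-\nabla\phi(z(s))\|=o(t-s),$$
which is impossible.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:length}.} Write $D_k:=D_\phi(x^{k+1},x^k)$.

(i) By Lemma~\ref{lem:desc}(i), $\Psi(x^{k+1})\le e(x^0)$, so the sequence lies in a closed ball $\mathcal B$. The values $e(x^k)$ decrease to a finite limit $e_*$. With $t_k:=e(x^k)-e_*$ we have $D_k\le t_k-t_{k+1}\to0$. Strict convexity and compactness give $\|x^{k+1}-x^k\|\to0$, so $\Omega$ is connected.

Let $\bar x\in\Omega$. Passing to the limit along a subsequence in $\Psi(x^{k+1})\le\Psi(z)+D_\phi(z,x^k)$ gives $\Psi(\bar x)\le\Psi(z)+D_\phi(z,\bar x)$ for all $z$. Since $D_\phi(z,\bar x)=o(\|z-\bar x\|)$, the point $\bar x$ is critical.

(ii) We may assume that all $t_k>0$, since otherwise the sequence is eventually constant. As in Kurdyka's proof of the KL inequality \cite{Kur}, we follow a curve of nearly worst points. Let
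$$\delta(t):=\inf\{D_\phi(z^+,z):z,z^+\in\mathcal B,\ z^+\in T_\lambda(z),\ e(z)=e_*+t\}.$$
The constraint set is nonempty at every $t_k$, hence for all small $t>0$ by (S1). Select admissible pairs $(z(t),z^+(t))$ semialgebraically, with $D_\phi(z^+(t),z(t))\le\delta(t)+t^2$. Apply (S2) to the curve $(z^+(t),\nabla\phi(z(t)))$, taking $\gamma\in(1/2,1)$. For small $t$ and $s\in[t/2,t]$, Lemma~\ref{lem:desc}(ii) gives
$$t-s\le\delta(t)+t^2+C_1t^{-2\gamma}(t-s)^2.$$
Choose $t-s=t^{2\gamma}/(2C_1)$. This yields $\delta(t)\ge t^{2\gamma}/(8C_1)$ for small $t$, and so $D_k\ge t_k^{2\gamma}/(8C_1)$ for large $k$. Pick $p\in(0,1/2)$ with $2\gamma(1-p)<1$. For large $k$,
$$D_k^p=D_kD_k^{p-1}\le C(t_k-t_{k+1})t_k^{-2\gamma(1-p)}\le C\int_{t_{k+1}}^{t_k}t^{-2\gamma(1-p)}dt,$$
and the right side is summable.

(iii) On $[k,k+1]$ the map $y$ is continuous and semialgebraic, hence absolutely continuous. Put $q(s):=\ip{\dot x}{\dot y}(k+s)\ge0$. Then $\int_0^1(1-s)q(s)\,ds=D_k$ and $\int_0^1q\le C$. If $D_k=0$, then $q=0$. If $0<D_k<1/2$, split the integral at $1-D_k$ and apply the Cauchy--Schwarz inequality:
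$$\int_0^1\sqrt q\le\sqrt{D_k\log(1/D_k)}+\sqrt{CD_k}\le CD_k^p.$$
Now use (ii).\qed

\subsection*{C\quad Proof of Theorem \ref{thm:univ} and Corollary \ref{cor:inertia}}
\textbf{(ii) implies (i).} Take $V:=e\circ\iota$. It is continuous by the first inequality of Lemma~\ref{lem:desc}(ii) and the uniform continuity of $D_\phi$ on $\iota(K)\times\iota(K)$. The other properties follow from parts (i) and (iii) of that lemma.

\medskip\noindent\textbf{(iii) implies (i).} Take $V:=f\circ\iota$. Convexity of $h-f$ gives
$$f(x^+)\le f(x)+\ip{\nabla f(x)}{x^+-x}+D_h(x^+,x)=f(x)-D_h(x,x^+).$$
At fixed points $\nabla f=0$. The function $f$ has finitely many critical values, since otherwise there would be a $C^1$ curve of critical points with $f(z(t))=t$.

\medskip\noindent\textbf{(i) implies (ii) and (iii).} We construct $c$ and $F$ for Proposition~\ref{prop:real}. The cost $c(\cdot,u)$ will have two wells, at $u$ and at $Su$. The well at $u$ is slightly deeper, and adding $F$ reverses the order.

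Normalize $V(K)\subset[0,1]$. For $u\in K$ write
$$s:=V(u),\qquad t:=V(Su),\qquad\eta:=s-t.$$
Let $\Pi$ be a nonzero polynomial that vanishes at the values of $V$ at fixed points. By (S3), $|\Pi(s)|\le C\eta^{1/N}$, and hence $|\Pi|\le C\eta^{1/N}$ on $[t,s]$. Let $\psi$ be a polynomial with $\psi'=\varepsilon\Pi^{4N}$, and set $F:=\psi\circ V$.

Suppose that $\eta>0$, and put
$$\Delta:=\psi(s)-\psi(t),\qquad q_0:=\eta\psi'(t)/\Delta,\qquad q_1:=\eta\psi'(s)/\Delta.$$
Then $0<\Delta\le C\varepsilon\eta^5$. On any interval, the maximum of a nonnegative polynomial is at most $C_0$ times its mean, where $C_0\ge1$ depends only on the degree. So $0\le q_0,q_1\le C_0$. Fix $\varepsilon>0$ so small that $|\psi''''|\le12$ on $[0,1]$, and that $C_0^2\Delta<\eta^4$ whenever $\eta>0$.

With $z:=(w-t)/\eta$, define a quartic polynomial in $w$ by
\begin{equation}\label{eq:well}
R_u(w):=(1-z)^2\Big[\eta^4z^2+\Delta(1-q_0)z+\frac\Delta2\Big].
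\end{equation}
Cubic Hermite interpolation at $t$ and $s$ gives, for $w\in[0,1]$,
$$\psi(w)\ge\psi(t)+\Delta\big[z^2(3-2z)+q_0z(1-z)^2-q_1z^2(1-z)\big]-\tfrac12\eta^4z^2(1-z)^2.$$
Adding \eqref{eq:well}, we obtain
\begin{equation}\label{eq:well2}
\psi(w)+R_u(w)\ge\psi(t)+\frac\Delta2+z^2\Big[\frac{\eta^4}2(1-z)^2+\Delta(1-q_1)(1-z)+\frac\Delta2\Big],
\end{equation}
with equality at $w=t$. The brackets in \eqref{eq:well} and \eqref{eq:well2} have negative discriminants, because $\Delta(1-q_i)^2<\eta^4$. Therefore, on $[0,1]$,
\begin{equation}\label{eq:two}
R_u\ge0\text{ vanishes only at }s,\qquad\psi+R_u\text{ is minimized only at }t.
\end{equation}
If $\eta=0$, put $R_u(w):=(w-s)^4$. The first three derivatives of $\psi$ vanish at $s$, so $\psi(w)+R_u(w)\ge\psi(s)+\frac12(w-s)^4$. Thus \eqref{eq:two} holds in this case too.

For $\eta>0$, the difference $R_u(w)-(w-s)^2(w-t)^2$ is a cubic in $w$ with coefficients $O(\Delta/\eta^3)=O(\eta^2)$. Hence the coefficients of $R_u$ are continuous and semialgebraic on all of $K$. Define
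$$c(v,u):=R_u(V(v))+\|v-u\|^2\|v-Su\|^2.$$
By \eqref{eq:two}, $c\ge0$, with equality exactly when $V(v)=s$ and $v\in\{u,Su\}$. This means $v=u$. Likewise, $F+c(\cdot,u)$ is minimized exactly when $V(v)=t$ and $v\in\{u,Su\}$. This means $v=Su$.

Finally, $c$ has the form \eqref{eq:rank}, where $A(v)=V(v)^4+\|v\|^4$ and $X(v)$ lists
$$V(v),\quad V(v)^2,\quad V(v)^3,\quad v_i,\quad\|v\|^2v_i,\quad v_iv_j\ (i\le j).$$
These are $n(n+5)/2+3$ functions. Proposition~\ref{prop:real} completes the proof.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:inertia}.} The iBPG subproblem is strongly convex, so the step is a continuous semialgebraic map. Compare $x^+$ with $x$ in the subproblem and use Young's inequality, as in \cite[Lemmas 1 and 2]{ZZP}. This gives
$$H(x^+,x)\le H(x,x^-)-\Big(\frac{1-\lambda L}{2\lambda}-\frac\beta{\sigma\lambda}\Big)\big(D_h(x^+,x)+D_h(x,x^-)\big).$$
So the sublevel sets of $H$, which are compact, are invariant, and $H$ decreases strictly off the fixed points. A fixed point has the form $(x,x)$ with $x\in T_\lambda(x)$, and there $H(x,x)=e(x)$. Apply Lemma~\ref{lem:desc}(iii) and Theorem~\ref{thm:univ}.\qed

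\subsection*{D\quad Proof of Theorem \ref{thm:flow}}
By rescaling $f$, it suffices to treat $\lambda=1$ and $0<L<1$. Rescale space, multiply $\xi$ by a Lipschitz semialgebraic cutoff, and slow down time. We may then assume that $\xi$ is $1$-Lipschitz, that $\|\xi\|\le1$, and that $\xi$ vanishes outside the closed unit ball $Z$, which contains the given solution $\varphi(t)$.

For $0\le r\le1/2$, the map $I+r^2\xi$ is a homeomorphism of $\R^n$ that fixes the complement of $Z$ pointwise. So it maps $Z$ onto $Z$. For a small $\tau\in(0,1/2]$, define
$$K:=Z\times[0,\tau],\qquad S(z,r):=(z+r^2\xi(z),\,r-r^3),\qquad F(z,r):=r^4/4.$$
Thus $S$ is Euler's method with decreasing steps.

\medskip\noindent\textbf{Step 1: a cost that is almost preserved.} For $v=(\zeta,\rho)$ and $u=(z,r)$, write $v-u=(a,b)$ and $Sv-Su=(a',b')$. Define
\begin{align*}
c(v,u)&:=\tfrac12b^2+\|\rho a+b\xi(\zeta)\|^2+\|a\|^2\|a+\rho^2\xi(\zeta)\|^2,\\
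\tilde c(v,u)&:=c(v,Su)-c(u,Su)-F(v)+F(u).
\end{align*}
The function $c$ vanishes on the diagonal. It is a polynomial in $u$ whose coefficients are continuous and semialgebraic in $v$. So it has the form \eqref{eq:rank} and is the gap of a jet $(X,Y,A)$. Then $\tilde c$ is the gap of $(X,Y\circ S,A-F)$.

Since $v-Su=(a'-\rho^2\xi(\zeta),\,b'+\rho^3)$ and $b'+\rho^3=b+r^3$, we find
$$\tilde c(v,u)=\tfrac12b^2-\big(\tfrac14\rho^4-\tfrac14r^4-r^3b\big)+\|\rho a'+b'\xi(\zeta)\|^2+\|a'\|^2\|a'-\rho^2\xi(\zeta)\|^2.$$
Put $\nu:=|b|+\rho\|a\|+\|a\|^2$. All implied constants in this step are absolute. We have $\|a\|,\|a'\|\le2$, and
$$\|a'-a\|\le\rho^2\|a\|+2\tau|b|\le2\tau\nu,\qquad|b'-b|\le3\tau^2|b|.$$
It follows that $\rho a'+b'\xi(\zeta)=\rho a+b\xi(\zeta)+O(\tau\nu)$. It also follows that both $\|a\|\|a+\rho^2\xi(\zeta)\|$ and $\|a'\|\|a'-\rho^2\xi(\zeta)\|$ equal $\|a\|^2+O(\tau\nu)$. The Taylor remainder $\frac14\rho^4-\frac14r^4-r^3b$ is $O(\tau^2b^2)$. Thus both $c$ and $\tilde c$ differ by $O(\tau\nu^2)$ from
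$$c_0:=\tfrac12b^2+\|\rho a+b\xi(\zeta)\|^2+\|a\|^4.$$
Since $\|\xi\|\le1$, we have $\nu^2=O(c_0)$. Also $\nu>0$ for $v\ne u$. Hence, for small $\tau$, $c$ is positive off the diagonal and
\begin{equation}\label{eq:close}
|c-\tilde c|\le\tfrac L2\,c.
\end{equation}

\noindent\textbf{Step 2: the data.} The two jets
$$\big(X,\ LY\pm(Y-Y\circ S),\ LA\pm F\big)$$
have gaps $Lc\pm(c-\tilde c)$, so they are strict by \eqref{eq:close}. Moreover $F\ge0$, and $Su=u$ wherever $F(u)=0$. Proposition~\ref{prop:ext}(iii) gives interpolating kernels $h_-\le h_+$. Add to $h_+$ a function \eqref{eq:growth} that vanishes near $X(K)$ and makes $h_+-h_-$ supercoercive. Set
$$h:=\frac{h_++h_-}{2L},\qquad f:=\frac{h_+-h_-}2\ge0.$$
Then $Lh\pm f=h_\pm$ are convex, so Assumption~\ref{A} holds with $g=0$. We also have $f\circ X=F$, and
$$\nabla h(X(u))-\nabla f(X(u))=Y(Su)=\nabla h(X(Su)).$$
So BPG simulates $S$, and every point of $X(Z\times\{0\})$ is a global minimizer of $f$.

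\medskip\noindent\textbf{Step 3: the starting point.} We use a backward shadowing argument, as in \cite{BH}. Let $r_0:=\tau$, $r_{k+1}:=r_k(1-r_k^2)$ and $t_k:=\sum_{j<k}r_j^2$. Then $r_k\downarrow0$. So $\prod_k(1-r_k^2)=0$, and $t_k\to\infty$.

Put $E_k:=I+r_k^2\xi$. Its inverse is Lipschitz with constant $(1-r_k^2)^{-1}=r_k/r_{k+1}$. The local error satisfies $\|\varphi(t_{k+1})-E_k(\varphi(t_k))\|\le r_k^4/2$. For $j\ge k$ let $z_k^j:=E_k^{-1}\circ\dots\circ E_{j-1}^{-1}(\varphi(t_j))\in Z$. Then
$$\|z_k^{j+1}-z_k^j\|\le\frac{r_k}{r_{j+1}}\cdot\frac{r_j^4}2\le r_kr_j^3=r_k(r_j-r_{j+1}).$$
So $z_k:=\lim_jz_k^j$ exists, $z_{k+1}=E_k(z_k)$, and $\|z_k-\varphi(t_k)\|\le r_k^2$. Since $t_{k+1}-t_k\to0$ and $\|\dot\varphi\|\le1$, the cluster set of $(z_k)$ is $\omega$. Therefore $x^k:=X(z_k,r_k)$ is a BPG sequence with $\Omega=X(\omega\times\{0\})$.\qed

\subsection*{E\quad Proof of Theorem \ref{thm:dim}(i)}
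The case $d=1$ reduces to $d=2$: introduce a second variable, and add half its square to both $g$ and $h$. So let $d=2$. Suppose that the connected set $\Omega$ is not a point.

\medskip\noindent\textbf{Step 1: a criterion.} It suffices to find a closed disc $\mathcal N$ centered at some $\bar x\in\Omega$, and a continuous map $\ell$ on $\mathcal N$, with two properties. First, $\ell$ is injective on $\Omega\cap\mathcal N$. Second, the variation of $\ell$ along any part of the path $x(t)$ inside $\mathcal N$ is at most $C$ times the Hessian length of that part.

Indeed, shrink $\mathcal N$ so that $\Omega\not\subset\mathcal N$. Arbitrarily late parts of the path run inside $\mathcal N$ from points tending to $\bar x$ to points of $\partial\mathcal N$. Along a subsequence, their endpoints tend to some $\hat x\in\Omega\cap\partial\mathcal N$. Their Hessian lengths tend to zero by Lemma~\ref{lem:length}(iii). Hence $\ell(\hat x)=\ell(\bar x)$, a contradiction.

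By (S2), $\phi$ is analytic outside a closed semialgebraic set $\Sigma$ of dimension at most one. Where $\nabla^2\phi$ exists and is bounded, we have $\|\dot y\|^2\le C\ip{\dot x}{\dot y}$. So if $\Omega\not\subset\Sigma$, the map $\ell=\nabla\phi$ meets the criterion. Otherwise $\Omega$ is a nontrivial continuum in a finite union of points and arcs, so it contains an open subarc. Shrinking this subarc, we parametrize it by a semialgebraic analytic map $a(s)$ such that $b(s):=\nabla\phi(a(s))$ is analytic and $a',b'$ do not vanish. Here we use that $\nabla\phi$ is injective.

\medskip\noindent\textbf{Step 2: the arc has positive Hessian length.} Monotonicity gives $\ip{a'}{b'}\ge0$. Suppose that $\ip{a'}{b'}\equiv0$. The nonnegative function $s\mapsto D_\phi(a(s),a(s_0))$ vanishes at $s_0$ together with its first derivative. Its second derivative is $\ip{b(s)-b(s_0)}{a''(s)}$, which also vanishes at $s_0$. So its third derivative $\ip{b'(s_0)}{a''(s_0)}$ is zero.

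Thus $a'$ and $a''$ are everywhere orthogonal to $b'\ne0$. \emph{In the plane} this makes them parallel, so the arc is straight. Then $\ip{a'}{b'}\equiv0$ says that $\phi$ is affine on it, contrary to strict convexity. After shrinking the arc, we may therefore assume that $\ip{a'}{b'}$ is bounded below by a positive constant.

\medskip\noindent\textbf{Step 3: the two sides of the arc.} Shrink the arc again, and fix a vector $n$ transversal to it. Use the coordinates $a(s)+rn$, and consider the side $r>0$. The other side is treated in the same way.

After shrinking the ranges of $s$ and $r$, any semialgebraic function of $(s,r)$ extends continuously to $r=0$, with values in $[-\infty,\infty]$. Indeed, the frontier of its graph has dimension at most one. So for all but finitely many $s$, its set of limit values at $(s,0)$ is finite. For all but finitely many $s$ the function is also continuous on a half-neighborhood of $(s,0)$, and then that set is connected.

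Apply this to the components of $\partial_s[\nabla\phi(a(s)+rn)]=\nabla^2\phi\,a'(s)$. A limit cannot be infinite on an interval, because $\nabla\phi$ is locally bounded. So, on a subinterval, $\nabla^2\phi\,a'(s)$ converges uniformly as $r\to0$, and the limit must be $b'(s)$. Apply the same fact to $\ip{\nabla^2\phi\,n}{n}$. After shrinking again, one of two cases holds.
\begin{enumerate}[(a)]
\item This quantity is bounded. Then $\nabla^2\phi$ is bounded on this side, and $\|\dot y\|^2\le C\ip{\dot x}{\dot y}$ there.
\item It tends to $+\infty$ uniformly. In the basis $(a',n)$, the other diagonal entry of the Hessian tends to $\ip{a'}{b'}$, and the off-diagonal entry is bounded. So $\nabla^2\phi$ is uniformly positive definite on this side near the arc, and $\|\dot x\|^2\le C\ip{\dot x}{\dot y}$ there.
\end{enumerate}
Take $\bar x=a(s_0)$ on the remaining arc. Choose $C^1$ functions $\ell_1$ near $b(s_0)$ and $\ell_2$ near $a(s_0)$ with $\ell_1(b(s))=s=\ell_2(a(s))$. Put $\ell:=\ell_1\circ\nabla\phi$ on a side of type (a), $\ell:=\ell_2$ on a side of type (b), and $\ell(a(s)):=s$ on the arc.

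The map $\ell$ is continuous. It is injective on $\Omega$ near $\bar x$, where $\Omega$ coincides with the arc. Each segment of the path splits into finitely many pieces, each lying in one side or in the arc. On every piece, $|\frac d{dt}\ell(x(t))|\le C\ip{\dot x}{\dot y}^{1/2}$, by (a), (b) or Step 2. So $\ell$ meets the criterion of Step 1. Hence $\Omega$ is a single point, which is critical by Lemma~\ref{lem:length}(i).\qed

\subsection*{F\quad Proof of Theorem \ref{thm:dim}(ii)}
It suffices to treat $d=3$. Further variables can be included by adding half their squared norm to both $g$ and $h$, and they then tend to zero. We construct a two-well cost of rank three on the annulus $K:=\mathbb S^1\times[0,\tau]$. An angle $\theta$ stands for the point $(\cos\theta,\sin\theta)$, and semialgebraicity refers to these coordinates.

\medskip\noindent\textbf{Step 1: a double well.} Let $\mathcal T$ be the five-dimensional space of real trigonometric polynomials of degree at most two. Write $\bar P$ for the mean of $P\in\mathcal T$. With $\kappa:=1000$, define
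$$\mathcal L_\rho P:=P-\rho P''+\rho^2(\kappa\bar P+P'''),\qquad Q_\alpha(s):=(1-\cos s)\big(1-\cos(s-\alpha)+\sin^4\alpha\big).$$
The operator $\mathcal L_\rho$ commutes with translations and is invertible on $\mathcal T$ for small $\rho$. Note that $Q_0=\frac32-2\cos s+\frac12\cos2s$. Hence $Q_0'''(0)=0$, $Q_0''''(0)=6$, $|Q_0'''|\le6$ and $|Q_0''''|\le10$.

Since $\mathcal L_\rho$ is quadratic in $\rho$, putting $b:=\rho-r$ gives
\begin{equation}\label{eq:quad}
\mathcal L_\rho\mathcal L_r^{-1}Q_\alpha=Q_\alpha+bM+b^2N,
\end{equation}
where $M,N\in\mathcal T$ depend analytically on $(r,\alpha)$, and
$$M=-Q_\alpha''+r\big(2\kappa\bar Q_\alpha-Q_\alpha''''+2Q_\alpha'''\big)+O(r^2),\qquad N=\kappa\bar Q_\alpha+Q_\alpha'''+O(r).$$
We tie $\alpha$ to $r$ by the condition $M(0)=0$. We have $Q_\alpha''(0)\sim\alpha^2/2$, and $\partial_rM(0)=3\kappa-6$ at $r=\alpha=0$. So the implicit function theorem gives an analytic solution
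$$r=\frac{\alpha^2}{6\kappa-12}+O(\alpha^3),$$
which is strictly increasing for small $\alpha\ge0$. We regard $\alpha\ge0$ as a function of $r\in[0,\tau]$. The point $(\cos\alpha,\sin\alpha)$ is then continuous and semialgebraic in $r$.

Up to a term $O(\alpha^4)$ in $\mathcal T$, the polynomial $Q_\alpha$ is symmetric under $s\mapsto\alpha-s$. So its even derivatives at $0$ and at $\alpha$ agree up to $O(\alpha^4)$. Consequently
$$M(\alpha)=2r\big(Q_\alpha'''(\alpha)-Q_\alpha'''(0)\big)+O(\alpha^4)=m\alpha^3+O(\alpha^4),\qquad m:=\frac2{\kappa-2}.$$
For $\alpha>0$, linear interpolation at $0$ and $\alpha$ gives
\begin{equation}\label{eq:M}
M(s)=\frac{M(\alpha)}\alpha\,s+\frac12M''(\tilde s)\,s(s-\alpha),
\end{equation}
with $\tilde s$ in the convex hull of $0,\alpha,s$. For small $\tau$ we have $|M''|\le11$ and $N\ge\kappa$. For $|s|\le\pi$ we then get
\begin{equation}\label{eq:Q}
|M(s)|\le|s|\big(\alpha^2+6|s-\alpha|\big),\qquad Q_\alpha(s)\ge\tfrac1{25}s^2\big(\alpha^4+(s-\alpha)^2\big).
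\end{equation}
The second bound uses $1-\cos s\ge s^2/5$, which holds on a neighborhood of $[-\pi,\pi]$. Both bounds extend to $\alpha=0$ by continuity. They imply $M^2\le925\,Q_\alpha\le NQ_\alpha$, and so
\begin{equation}\label{eq:pos}
Q_\alpha+bM+b^2N\ge\tfrac12\big(Q_\alpha+\kappa b^2\big).
\end{equation}

\noindent\textbf{Step 2: reduction to rank three.} For $v=(\theta,\rho)$ and $u=(\vartheta,r)$ in $K$, define a linear form on $\mathcal T$ and an element of $\mathcal T$ by
$$\mu_v(P):=(\mathcal L_\rho P)(\theta),\qquad P_u:=(\mathcal L_r^{-1}Q_\alpha)(\cdot-\vartheta).$$
Then $\mu_v(P_u)$ is the value of \eqref{eq:quad} at $s=\theta-\vartheta$. It vanishes for $v=u$, and by \eqref{eq:pos} it is positive otherwise. Let
$$E(s):=2-\cos2s,\qquad\chi(P):=\frac1{2\pi}\int_0^{2\pi}P(s)(1+4\cos2s)\,ds,$$
so that $\chi(E)=0$. At $\rho=r=0$ we have $\mu_v(E)\ge1$ and $\chi(P_u)=\frac32+\cos2\vartheta\ge\frac12$. For all small $\tau$, therefore, the weight $W(v,u):=1/(\mu_v(E)\chi(P_u))$ lies between fixed positive constants and has bounded first and second derivatives in $v$. Define
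$$c(v,u):=W(v,u)\,\mu_v(P_u).$$
Complete $E$ to a basis $E,E_1,E_2,E_3$ of $\ker\chi$, and choose $E_4$ with $\chi(E_4)=1$. Write
$$P_u/\chi(P_u)=E_4+B(u)E-\sum_{i=1}^3Y_i(u)E_i.$$
Applying $\mu_v/\mu_v(E)$ gives \eqref{eq:rank}, with $A(v)=\mu_v(E_4)/\mu_v(E)$ and $X_i(v)=\mu_v(E_i)/\mu_v(E)$. So $c$ is a cost of rank three.

\medskip\noindent\textbf{Step 3: the minimizer lies in the second well.} Let $F(\theta,\rho)$ be the positive multiple of $\rho^{5/2}$ whose derivative at $\rho=r$ is asymptotic to $\Lambda\alpha^3$ as $r\to0$. We will fix $\Lambda$ first and then shrink $\tau$. Implied constants may depend on $\Lambda$.

Let $v$ minimize $F+c(\cdot,u)$ over $K$. If $r=0$, then $v=u$. Suppose that $r>0$, and write $s=\theta-\vartheta\in[-\pi,\pi]$. Comparison with $u$ gives $c(v,u)\le F(u)-F(v)$, so $b\le0$. By \eqref{eq:pos} and the convexity of $F$ in $\rho$,
$$Q_\alpha(s)+b^2\le C\alpha^3|b|.$$
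Hence $b=O(\alpha^3)$, and \eqref{eq:Q} gives $|s||s-\alpha|=O(\alpha^3)$. Every minimizer therefore has the form
$$b=\alpha^3w,\qquad s=\alpha^2t\ \text{ (first well)}\quad\text{or}\quad s=\alpha-\alpha^2t\ \text{ (second well)},$$
with $(t,w)$ in a fixed box $[-R,R]\times[-R,0]$. For small $\alpha$ this whole box corresponds to points of $K$, since $r$ has order $\alpha^2$.

Let $\alpha\to0$. By the definition of $Q_\alpha$, by \eqref{eq:M}, and because $M''\to-6$ near $s=0$, we have the following limits in $C^2$ on the box:
$$\begin{array}{l|ccc}
&Q_\alpha(s)/\alpha^6&M(s)/\alpha^3&N(s)\\\hline
\text{first well}&t^2/4&3t&3\kappa/2\\
\text{second well}&t^2/4+1/2&3t+m&3\kappa/2
\end{array}$$
Put $W_0:=W(u,u)$. In the same sense, $(F(v)-F(u))/\alpha^6\to\Lambda w$ and $W(v,u)/W_0\to1$. So, uniformly in $\vartheta$ and up to $o(1)$ in $C^2$, the function $(F(v)-F(u)+c(v,u))/(W_0\alpha^6)$ equals
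$$J_1:=\tfrac14t^2+3tw+\tfrac32\kappa w^2+\frac\Lambda{W_0}w\qquad\text{and}\qquad J_2:=J_1+\tfrac12+mw$$
in the first and second wells. These are strongly convex quadratics. Their minimizers have $t=-6w$, with $w$ equal to
$$w_1=-\frac{\Lambda/W_0}{3\kappa-18}\qquad\text{and}\qquad w_2=-\frac{\Lambda/W_0+m}{3\kappa-18},$$
respectively. Fix $\Lambda$ so that $mw_1\le-1$ for all possible values of $W_0$. Enlarge $R$ so that both minimizers lie in the box. Then $\min J_2\le\min J_1-\frac12$.

For small $\tau$, every minimizer of $F+c(\cdot,u)$ therefore lies in the second well. It is unique, by strict convexity on the box, and its coordinate $w$ is $w_2+o(1)$. Denote it by $Su$. We have shown that
\begin{equation}\label{eq:S}
S(\vartheta,r)=\big(\vartheta+\alpha+O(\alpha^2),\ r+\alpha^3w\big),\qquad-C\le w\le-1/C.
\end{equation}

\noindent\textbf{Step 4: conclusion.} Let $(\vartheta_k,r_k)$ be an orbit of $S$ with $r_0>0$, and let $\alpha_k$ correspond to $r_k$. Since $r$ has order $\alpha^2$, \eqref{eq:S} gives
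$$0<1-C\alpha_k\le r_{k+1}/r_k\le1-\alpha_k/C$$
for small $\tau$. The upper bound forces $r_k\to0$. The lower bound then forces $\sum_k\alpha_k=\infty$. So the increments of the angle are positive, tend to zero and have infinite sum. Hence the cluster set of the orbit is $\mathbb S^1\times\{0\}$.

Proposition~\ref{prop:real}(i) gives data on $\R^3$ that satisfy Assumption~\ref{A} and simulate $S$. The mapping $T_1$ minimizes a jointly continuous function over the compact set $X(K)$, so it is upper semicontinuous. Fix $u\in K$ with $r>0$. For all $x^0$ in a neighborhood of $X(u)$ in $\R^3$, every $x^1\in T_1(x^0)$ lies in $X(\mathbb S^1\times(0,\tau])$. From then on BPG follows an orbit of $S$. Its cluster set is the simple closed curve $X(\mathbb S^1\times\{0\})$.\qed

\end{document}
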